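# The Polynomial-Time Minimax Regret of Submodular Bandits with Pairwise Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly selects at most $k$ of $n$ items, observes a noisy value of an unknown monotone submodular function, and is compared with the robust greedy solution. Tajdini, Jain and Jamieson showed that regret of order $T^{2/3}$ is unavoidable until $T=n^{\Omega(k)}$, using functions that hide one good set among about $\binom nk$. Such functions disappear when items interact only in pairs. The model then has $O(n^2)$ parameters, and regret $\tilde O(n\sqrt{kT})$ is statistically achievable even against the optimum.

We prove that no polynomial-time learner attains a square-root rate, although greedy meets the benchmark in polynomial time. For $n\ge 3k^4$ and polynomial horizons $T\ge 72n^4k$, the best regret of a polynomial-time learner on pairwise functions is $\tilde\Theta\big((nk)^{1/3}T^{2/3}\big)$ under the exponential time hypothesis. The exponents of $n$ and $T$ already follow from $\mathrm{NP}\ne\mathrm{RP}$. Under the exponential time hypothesis, the exponent $2/3$ also persists until $T=n^{\Omega(k)}$, as it does for general submodular functions. The upper bound comes from a new algorithm that improves the best previous polynomial-time guarantee by a factor $k^{2/3}$.

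## 1 INTRODUCTION

Many decisions consist of choosing a few items and seeing only how the whole selection performs. A campaign buys $k$ of $n$ advertising slots and records its total reach. A clinic assembles a panel of $k$ tests and records how often the panel detects a disease. In both cases the items overlap, so a selection is worth less than the sum of its parts.

Two assumptions are commonly used to make such problems manageable. The first is that the reward $f$ is monotone and submodular. This helps with computation, because the greedy algorithm then finds a good set. The second is that items interact only in pairs:

$$f(S)=\sum_{a\in S}\theta_a-\sum_{\{a,b\}\subseteq S}\beta_{ab}.\tag{1}$$

This helps with estimation, because the problem becomes a linear bandit with $O(n^2)$ unknowns.

Tajdini et al. (2024) contrast these assumptions and study the first. They measure regret against a noise-tolerant version of greedy and prove the lower bound

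$$\tilde\Omega\Big(\min_{L\le k}\Big(L^{1/3}n^{1/3}T^{2/3}+\sqrt{\tbinom n{k-L}T}\Big)\Big).$$

In their instances, sets of size $k$ are cheap to play but too numerous to search. Smaller sets reveal the answer but earn less reward. The argument needs $n^{\Omega(k)}$ degrees of freedom, which suggests that the slow rate is the price of a nonparametric model.

Now make both assumptions. Linear bandit algorithms attain regret $\tilde O(n\sqrt{kT})$. They are inefficient because they solve an NP-hard maximization problem, but a learner that only competes with greedy has no evident need to solve it. We therefore ask:

> *If the reward has polynomially many parameters, and the benchmark is met offline in polynomial time, can a polynomial-time learner achieve regret $\mathrm{poly}(n)\sqrt T$? If it cannot, what is the best rate in $n$, $k$ and $T$?*

We answer the first question negatively, and the second up to logarithms when $n\ge3k^4$. Our contributions are:

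- **A computational lower bound.** On monotone submodular functions of the form (1), every efficient learner has regret $\Omega(n^{1/3}T^{2/3})$ unless $\mathrm{NP}=\mathrm{RP}$. The bound is $\tilde\Omega((nk)^{1/3}T^{2/3})$ under the exponential time hypothesis (ETH), and the logarithms disappear under Gap-ETH.
  - Under ETH, no efficient learner has regret $n^{o(k)}T^{\rho}$ for a fixed $\rho<2/3$.
  - An efficient learner that must always play exactly $k$ items has regret $\Omega(T/n)$ unless $\mathrm{NP}=\mathrm{RP}$.
- **A matching algorithm.** Fill-Greedy runs in polynomial time and has regret $\tilde O((nk)^{1/3}T^{2/3})$. Most of its exploration uses sets of full size, which are nearly free. One calibration with smaller sets corrects the resulting bias in every later greedy step.

The rest of this section defines the problem and reviews earlier work. Sections 2 and 3 state the results with proof sketches. Complete proofs are in the appendices.

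### 1.1 Problem Statement

In round $t=1,\dots,T$ the learner plays $S_t\subseteq[n]$ with $|S_t|\le k$ and observes $f(S_t)+\xi_t$. The noise variables $\xi_t$ are i.i.d., centered and 1-sub-Gaussian. Our lower bounds use standard Gaussian noise. We write $f(a\mid S)=f(S\cup\{a\})-f(S)$.

Let $\mathcal Q_{n,k}$ be the class of functions (1) with

$$\beta_{ab}\ge0,\qquad \sum_{b\ne a}\beta_{ab}\le\theta_a\ \text{ for all }a,\qquad f(S)\le1\ \text{ whenever }|S|\le k .$$

The first two conditions say that $f$ is submodular and monotone on $2^{[n]}$. Equivalently, $f$ is a weighted coverage function in which each element of the universe is covered by at most two items.

A *chain* is a sequence $\emptyset=S^{(0)}\subset\dots\subset S^{(k)}$ with $|S^{(i)}|=i$. Its *error* at step $i$ is

$$\epsilon_i=\max_{a\notin S^{(i-1)}}f(S^{(i-1)}\cup\{a\})-f(S^{(i)}).$$

The robust greedy regret of Tajdini et al. (2024) is $R_{\rm gr}=T\,G(f)-\sum_t f(S_t)$, where

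$$G(f)=\min_{\text{chains}}\Big(f(S^{(k)})+\sum_{i=1}^k\epsilon_i\Big)=\min_{\text{chains}}\ \sum_{i=0}^{k-1}\max_{a\notin S^{(i)}}f(a\mid S^{(i)}).\tag{2}$$

The two forms agree by telescoping. The benchmark is at least $1-1/e$ times the optimum (Streeter and Golovin, 2008). It is at most the value of the noiseless greedy set, so $G(f)\le1$, and a learner that knew $f$ could meet it in polynomial time.

Let $\mathcal R(\mathsf{Alg};n,k,T)$ be the supremum of $\mathbb E[R_{\rm gr}]$ over $f\in\mathcal Q_{n,k}$ and admissible noise laws. A randomized learner is *efficient* if its total running time is $(nT)^{O(1)}$. Reading digits of a reward counts towards this time.

**Complexity assumptions.** A *formula* is a CNF with three literals per clause, repetitions allowed, in which each variable occurs at most $B$ times. Here $B\ge3$ is an absolute constant. Every 3CNF can be put in this form while preserving satisfiability and changing its size and gap by constant factors (Papadimitriou and Yannakakis, 1991).

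The problem $\mathrm{Gap}_\gamma$ is to distinguish satisfiable formulas with $m$ clauses from those in which every assignment violates at least $\gamma m$ clauses. We use the following statements, with ETH and Gap-ETH in their randomized forms.

- **(H1)** $\mathrm{Gap}_\gamma$ is NP-hard for some constant $\gamma>0$ (Arora et al., 1998).
- **(H2)** ETH gives $s>0$ such that $\mathrm{Gap}_{1/m}$ has no $O(2^{sm})$-time algorithm (Impagliazzo et al., 2001). With the quasilinear PCP theorem (Dinur, 2007), it also gives $\gamma>0$ and an integer $C_1\ge1$ such that $\mathrm{Gap}_\gamma$ has no $2^{O(m/\log^{C_1}m)}$-time algorithm.
- **(H3)** Gap-ETH states that for some $\gamma,s>0$, $\mathrm{Gap}_\gamma$ has no $O(2^{sm})$-time algorithm (Dinur, 2016; Manurangsi and Raghavendra, 2017).

| Rewards | Learners | Upper bound on $R_{\rm gr}$ | Lower bound on $R_{\rm gr}$ |
|---|---|---|---|
| Monotone submodular | all | $kn^{1/3}T^{2/3}$, efficient | $(nk)^{1/3}T^{2/3}$ |
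| Pairwise | all | $n\sqrt{kT}$ | |
| **Pairwise (this work)** | **efficient** | $\boldsymbol{(nk)^{1/3}T^{2/3}}$ | $\boldsymbol{(nk)^{1/3}T^{2/3}}$ **under ETH** |

*Table 1: Rates at polynomial horizons, up to logarithms, in the range of Theorem 2.1. The first row is from Tajdini et al. (2024).*

### 1.2 Related Work

**Regret against greedy.** The closest work is Tajdini et al. (2024). We use their benchmark, and their idea that small sets can be informative but costly. A similar conflict gives the $T^{2/3}$ rate for sparse linear bandits (Hao et al., 2020). Both lower bounds are statistical, and no statistical bound of that order can hold on $\mathcal Q_{n,k}$ at long horizons. Greedy learners with $T^{2/3}$ regret were given by Streeter and Golovin (2008), Nie et al. (2022) and Niazadeh et al. (2023).

**Approximation regret.** Faster rates are known against the weaker benchmark of $1-1/e$ times the optimum. Pasteris et al. (2024) obtain $\sqrt T$ regret efficiently for sum-max functions. Nikolaou and Terzi (2026) do so for all monotone submodular functions with exact feedback. Quinn and Aggarwal (2026) obtain $O(\min\{(nk)^{1/3}T^{2/3},nk^3\})$ with bounded noisy feedback. These results do not bound $R_{\rm gr}$, since $G(f)$ can equal the optimum.

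**Low-degree polynomials.** Chen et al. (2021) study minimax rates for polynomial rewards without computational limits. The class $\mathcal Q_{n,k}$ is a linear bandit of dimension $O(n^2)$ with at most $(n+1)^k$ actions. Phased elimination therefore gives regret $\tilde O(n\sqrt{kT})$ (Lattimore and Szepesvári, 2020, Chapter 22). If $\mathrm P=\mathrm{NP}$, the method of Dani et al. (2008) gives $\mathrm{poly}(n)\cdot\tilde O(\sqrt T)$ efficiently, so some complexity assumption is necessary for our lower bound. Estimating many items from shared plays is familiar for additive rewards (Rejwan and Mansour, 2020).

**Computational lower bounds.** Competing with an NP-hard benchmark is hard for a direct reason; see Simchowitz et al. (2016) for coverage rewards. That argument does not apply to greedy. Computational gaps in other online models appear in Hazan and Koren (2016) and Assos et al. (2026).

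Our reduction shares an idea with Dobzinski and Vondrák (2012) and with Kane et al. (2022): the instance depends on a satisfying assignment, yet the algorithm's queries are answered without knowing that assignment. In our setting the learner can buy information about the assignment by paying regret, and the main task is to determine the price. We know of no earlier computational lower bound for regret against greedy.

## 2 LOWER BOUND

**Theorem 2.1.** *Let $\mathsf{Alg}$ be efficient. Let $n=n(k)$ and $T=T(k)$ be integer polynomials with $n\ge3k^4$ and $T\ge72n^4k$. Under the stated assumption, each bound below holds for infinitely many $k$.*

1. *If $\mathrm{NP}\neq\mathrm{RP}$, then $\mathcal R(\mathsf{Alg};n,k,T)\ge c\,n^{1/3}T^{2/3}$.*
2. *Under ETH, $\mathcal R(\mathsf{Alg};n,k,T)\ge (nk)^{1/3}T^{2/3}/\log^Ck$.*
3. *Under Gap-ETH, $\mathcal R(\mathsf{Alg};n,k,T)\ge c\,(nk)^{1/3}T^{2/3}$.*

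*The constants $c,C>0$ depend neither on $\mathsf{Alg}$ nor on the polynomials.*

The statistical bound $n\sqrt{kT}$ falls below $(nk)^{1/3}T^{2/3}$ at $T=n^4k$. Up to a constant, this is where the theorem starts to apply. From there on, the ratio of the two rates grows like $T^{1/6}$.

**Proof Sketch.** Each clause of a satisfiable formula receives a block of items, consisting of many copies of each of its literals. A pairwise penalty $\pi(S)$ counts pairs of items that lie in one block or contradict each other. A large set with small penalty decodes to a nearly satisfying assignment.

Fix a satisfying assignment. Let $Z$ contain, for each clause, one random copy of a true literal. For small $h,\lambda>0$, define

$$f_Z(S)=\frac{|S|}{2k}-\lambda\,\pi(S)+h\Big(1-\frac{|S|}k\Big)|S\cap Z|.\tag{3}$$

We call the last term the *hint*. It is quadratic and submodular, and it vanishes on every set of size $k$.

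When $\lambda$ is a small constant multiple of $h$, the hint steers greedy towards $Z$, even if greedy makes errors. Hence $G(f_Z)$ is close to the optimum. Any set that does not nearly satisfy the formula loses $\Delta\asymp kh$ per round. A learner with regret well below $T\Delta$ must therefore nearly satisfy the formula. It must also do so while playing small sets only a limited amount.

To obtain an algorithm for $\mathrm{Gap}_\gamma$, we must simulate the rewards without knowing $Z$. If the regret is a small multiple of $n/\Delta^2$, we can omit the hint, because the learner is unlikely to notice. Balancing $n/\Delta^2$ with $T\Delta$ gives part 1.

For parts 2 and 3, the learner may spend a small multiple of $nk/\Delta^2$, which is enough to discover some of $Z$. The simulator now guesses an assignment. It switches on the hint of a clause only after the learner has examined that clause heavily. Only a small fraction of the guesses are ever used, and the omitted hints have KL divergence a small multiple of $k$. The simulation thus succeeds with probability $e^{-O(\delta k)}$ for a small $\delta$ of our choice. Repeating it contradicts (H2) or (H3). Appendix A gives the details. $\square$

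Placing many clauses in each block shows how long the slow rate lasts.

**Theorem 2.2.** *Assume ETH. For every efficient $\mathsf{Alg}$ and every $\zeta>0$ there is $c\in(0,1)$ with the following property. For all integers $k,b$ with $5\le b\le ck$, there are infinitely many $n$ such that, at $T=n^b$,*

$$\mathcal R(\mathsf{Alg};n,k,T)\ge n^{1/3-\zeta}\,T^{2/3}.$$

Taking $b=\lfloor ck\rfloor$ rules out every bound $C(k)\,n^{o(k)}T^\rho$ with fixed $\rho<2/3$. The range of $b$ is optimal up to the constant $c$. Indeed, for $T\ge n^{3k}$, running UCB on all sets of size $k$ is efficient and has regret $\tilde O(\sqrt{n^kT})\le\tilde O(T^{2/3})$.

A learner that must fill all $k$ positions never sees the hint, and it does much worse.

**Proposition 2.3.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Let $\mathsf{Alg}$ be efficient and play only sets of size exactly $k$. For all integer polynomials $n(k)\ge3k$ and $T(k)\ge1$, we have $\mathcal R(\mathsf{Alg};n,k,T)\ge cT/n$ for infinitely many $k$, where $c>0$ is an absolute constant.*

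## 3 FILL-GREEDY UPPER BOUND

Put $L=\log(nT)$, and let $C$ be a sufficiently large absolute constant. To *estimate* $f(a\mid S)$ to within $\sigma$ means to play each of $S$ and $S\cup\{a\}$ for $\lceil CL/\sigma^2\rceil$ rounds and subtract the averages. The algorithm stops when its $T$ rounds are used up.

---

**Algorithm 1: Fill-Greedy**

Set $\Delta=(nkL/T)^{1/3}$, $\eta=k^{-2}$ and $S=\emptyset$.

1. Estimate every $\theta_a=f(a\mid\emptyset)$ to within $\eta$. Let $H$ consist of the $4k^2$ items with the largest estimates, and let $\tau$ be the smallest estimate in $H$.
2. While $|S|<k$, estimate $f(a\mid S)$ for all $a\in H\setminus S$ to within $\min\{\eta,\Delta/k\}$. If the largest estimate is at least $\tau+2\eta$, add its item to $S$. Otherwise leave the loop. Afterwards put $U=S$ and $r=k-|U|$. If $r=0$, go to Step 6.
3. Estimate $f(a\mid U)$ for all $a\notin U$ to within $\eta$. Let $A$ consist of the items whose estimate is at least $\tau-3\eta$. If $|A|<5k$, go to Step 6. Put $\varepsilon=\min\{\eta,\Delta/r\}$.
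4. If $r=1$, put $\hat\phi=0$. Otherwise compute $(p_1,v_1)=\mathrm{Test}(U,r)$ and $(p_2,v_2)=\mathrm{Test}(U,\lfloor r/2\rfloor)$, and put
$$\hat\phi=\frac{(1-p_2)v_1-(1-p_1)v_2}{p_1-p_2}.$$
5. While $|S|<k$, compute $(p,v)=\mathrm{Test}(S,k-|S|)$ and add to $S$ an item $a\in A\setminus S$ maximizing $v(a)-p\,\hat\phi(a)$.
6. Play $S$ in all remaining rounds.

**Subroutine $\mathrm{Test}(S,\rho)$.** Let $N=|A\setminus S|$. For $\lceil CnL/(\rho\varepsilon^2)\rceil$ rounds, play $S\cup V$, where $V$ is a fresh uniform $\rho$-subset of $A\setminus S$. For $a\in A\setminus S$, let $v(a)$ be $\frac{N-1}{N-\rho}$ times the average reward over the rounds with $a\in V$, or zero if there are none. Return $p=\frac{\rho-1}{N-2}$ and $v$.

---

Explore-then-commit greedy estimates $nk$ marginal gains to accuracy $\Delta/k$, at a cost of about $nk^3/\Delta^2$. To match the lower bound we must save two factors of $k$. Testing many items in one play saves the first. Filling each tested set to size $k$ saves the second, because the filled sets lose little reward. Filling biases the estimates, and Step 4 measures the bias once for all later steps.

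**Theorem 3.1.** *Let $k\ge2$ and $n\ge k^4$. Fill-Greedy is efficient, and for every $T$ and every $f\in\mathcal Q_{n,k}$,*

$$\mathbb E[R_{\rm gr}]=O\Big(\big(nk\log(nT)\big)^{1/3}T^{2/3}+nk^4\log(nT)\Big).$$

The first term dominates for $T\ge n^4k$. The bound therefore matches Theorem 2.1 up to logarithms.

**Proof Sketch.** Monotonicity limits the total interaction between a feasible set and all other items to $1$. So there are always many items with marginal gain at least $\tau-O(\eta)$. Gains clearly above $\tau$ occur only in the small set $H$, where direct estimation is affordable.

After Step 2, every relevant gain is $\tau\pm O(\eta)$. Filling the remaining $\rho$ positions at random from $A$ then loses only $O(\rho\eta)$ in expectation.

Up to a constant common to all items, a test estimates $(1-p)f(a\mid S)+p\,\phi(a)$, where $\phi(a)=f\big(a\mid (U\cup A)\setminus\{a\}\big)$. The vector $\phi$ does not depend on $S$. Two tests with different $p$ determine it, and subtracting it gives a nearly greedy choice at each later step. Exploration costs $\tilde O(nk/\Delta^2+nk^4)$, and the greedy errors cost $O(T\Delta)$. Appendix B gives the details. $\square$

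## 4 CONCLUSION

Restricting a submodular bandit to pairwise interactions lowers its statistical regret to $\tilde O(n\sqrt{kT})$. For efficient learners, under ETH, the rate against greedy is $\tilde\Theta((nk)^{1/3}T^{2/3})$, and the exponent $2/3$ lasts until $T=n^{\Omega(k)}$. The reason is that greedy relies on the values of small sets. Those values can be statistically unnecessary for finding a good set and still be needed to find it quickly.

Our matching bounds require $n\ge3k^4$. We do not know the efficient rate when $n$ is comparable to $k$. The lower bound extends to all higher degrees by inclusion, but the calibration step is specific to pairs, so the dependence on $k$ for cubic rewards also remains open.

## A Lower bound proofs

Theorems 2.1 and 2.2 follow from one reduction.

**Proposition A.1.** *Let $k\ge2$ and $g\ge1$ be integers, and put $m=kg$ and $q=3^g$. Let $n\ge qk^4$ and $T\ge72n^4k$. Let $\gamma\in(0,1]$ and $\delta\in(0,1/4]$ be rational. Suppose that*

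$$\mathcal R(\mathsf{Alg};n,k,T)\le\frac{\gamma^2}{1100B^2}\Big(\frac{\delta^4nk}{q}\Big)^{1/3}T^{2/3}.\tag{4}$$

*Then a randomized procedure, given a satisfiable formula with $m$ clauses, finds an assignment violating fewer than $\gamma m$ clauses with probability at least $e^{-1-35\delta m}$. If $\delta^4\le1/(2k)$, the probability is at least $2/5$. Its running time is polynomial in $n$, $T$, the bit lengths of $\gamma,\delta$, and the running time of $\mathsf{Alg}$.*

We describe the procedure with exact random variables. The learner reads only as many digits as its running time allows. These digits, and the other random choices, can be generated with polynomial overhead and total variation error $2^{-100m}$. Doing so reduces the success probabilities by less than a factor of two, which does not affect any application below.

### A.1 The instance

We use a blocked form of the classical reduction from satisfiability to independent set (Karp, 1972). Split the clauses into $k$ blocks of $g$ clauses. A *label* of a block selects one literal from each of its clauses, with no two selected literals complementary. If some block has no label, the formula is unsatisfiable and we stop. Otherwise, repeat labels as necessary so that block $i$ has exactly $q$ labels $(i,1),\dots,(i,q)$.

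Distribute the $n$ items among the $kq$ labels so that each label has at least $D=\lfloor n/(kq)\rfloor$ items, called its *copies*. For distinct items $a,b$, define $\pi(a,b)$ as follows.

- If $a$ and $b$ lie in the same block, then $\pi(a,b)=1$.
- Otherwise, $g\,\pi(a,b)$ is the number of pairs of clauses, one from each block, in which $a$ and $b$ select complementary literals.

Thus $\pi(a,b)\le B$. Put

$$\pi(S)=\sum_{\{a,b\}\subseteq S}\pi(a,b),\qquad w(S)=1-\frac{|S|}k,\qquad d(S)=k-|S|+\pi(S).$$

**Lemma A.2.** *From any $S$ with $|S|\le k$, one can compute in polynomial time an assignment violating at most $g\,d(S)$ clauses.*

*Proof.* Let $S$ have $s_i$ items in block $i$. The number of blocks it misses is

$$k-|S|+\sum_i(s_i-1)_+\le k-|S|+\sum_i\tbinom{s_i}2 .$$

Keep one item from every other block. Among the literal occurrences selected by the kept items, discard one from each complementary pair, and make the rest true. A violated clause either lies in a missed block or had its literal discarded. The number of discards is at most $g\big(\pi(S)-\sum_i\binom{s_i}2\big)$. Adding the two counts proves the claim. $\square$

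Fix a satisfying assignment and select a true literal in each clause. This gives a label $(i,z_i)$ in every block. Let $Z=\{Z_1,\dots,Z_k\}$, where $Z_i$ is any copy of $(i,z_i)$. A selected literal conflicts with at most $B-1$ other occurrences, so

$$\pi(Z)=0,\qquad \sum_{b\in Z}\pi(a,b)\le 1+(B-1)=B\quad\text{for all }a\notin Z.\tag{5}$$

For $0<h\le1/(6nk)$, define $f_Z$ by (3) with

$$\lambda=\frac{\gamma h}{20B^2},\qquad\text{and put}\qquad\Delta=\gamma\lambda k .$$

**Lemma A.3.** *We have $f_Z\in\mathcal Q_{n,k}$. For $|S|\le k$,*

$$\tfrac12-f_Z(S)\ge\max\{w(S)/4,\ \lambda\,d(S)\}.\tag{6}$$

*Proof.* Expanding $|S|\cdot|S\cap Z|$ puts $f_Z$ in the form (1), with

$$\theta_a=\frac1{2k}+h\Big(1-\frac1k\Big)\mathbf 1_Z(a),\qquad \beta_{ab}=\lambda\pi(a,b)+\frac hk\big(\mathbf 1_Z(a)+\mathbf 1_Z(b)\big).$$

Hence $0\le\beta_{ab}\le3h$ and $\sum_b\beta_{ab}\le3nh\le\frac1{2k}\le\theta_a$. For $|S|\le k$, the bound $hk\le1/4$ gives

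$$\tfrac12-f_Z(S)=w(S)\big(\tfrac12-h|S\cap Z|\big)+\lambda\pi(S)\ge \tfrac14w(S)+\lambda\pi(S).$$

Since $\lambda\le1/(4k)$, this implies (6). In particular $f_Z(S)\le1/2$. $\square$

**Lemma A.4.** $G(f_Z)\ge\frac12-\frac{\Delta}{20}$.

*Proof.* Let $|S|=i<k$ and $u=|S\setminus Z|$. Then $|S\cap Z|=i-u$ and $|Z\setminus S|=k-i+u$. Adding an item $a\in Z\setminus S$ changes the hint by

$$\frac hk\Big((k-i-1)(i-u+1)-(k-i)(i-u)\Big)=\frac hk(k-2i-1+u).$$

By (5), $\sum_{a\in Z\setminus S}\sum_{b\in S}\pi(a,b)\le Bu$. Averaging over $a\in Z\setminus S$ gives

$$\max_{a\notin S}f_Z(a\mid S)\ge\frac1{2k}+\frac hk(k-2i-1)+u\Big(\frac hk-\frac{\lambda B}{k-i+u}\Big).$$

The last term is always at least $-\lambda B$. It is nonnegative when $k-i\ge\lambda Bk/h$, so along any chain it is negative for at most $\lambda Bk/h$ values of $i$. Also $\sum_{i=0}^{k-1}(k-2i-1)=0$. By (2),

$$G(f_Z)\ge\frac12-\frac{\lambda^2B^2k}{h}=\frac12-\frac\Delta{20}.\qquad\square$$

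Write $w_t=w(S_t)$. Call a run *successful* if $d(S_t)<\gamma k$ for some $t$. By Lemma A.2, a successful run yields an assignment violating fewer than $\gamma m$ clauses.

**Lemma A.5.** *If $\mathbb E[R_{\rm gr}]\le T\Delta/20$ on $f_Z$, then with probability at least $9/10$ the run is successful and $\sum_tw_t\le4T\Delta$.*

*Proof.* The variable $R^*=\sum_t(\frac12-f_Z(S_t))$ is nonnegative. By Lemma A.4 its mean is at most $T\Delta/10$. Markov's inequality gives $R^*<T\Delta$ with probability at least $9/10$. On this event, both conclusions follow from (6). $\square$

### A.2 Proof of Proposition A.1

**Parameters.** Let $h$ be the largest integer power of $1/2$ with $h^3\le\delta^4D/(kT)$. Since $D\le n/(3k)$ and $T\ge72n^4k$, we have $h\le1/(6nk)$. Also $D\ge k^3$ and $D\ge n/(2kq)$. Therefore

$$\frac{T\Delta}{20}=\frac{\gamma^2khT}{400B^2}\ge\frac{\gamma^2}{800B^2}\Big(\frac{\delta^4nk}{2q}\Big)^{1/3}T^{2/3}.$$

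This exceeds the right side of (4), so Lemma A.5 applies to every choice of the copies $Z_i$. Define

$$M=\frac{\delta}{h^2},\qquad W=\delta^2DM,\qquad K=\delta W=\frac{\delta^4D}{h^2}.$$

Then $4T\Delta\le Tkh\le K$.

Modify the learner as follows. If its next play would make $\sum_tw_t$ exceed $K$, it switches permanently to a fixed set of size $k$. Now $\sum_tw_t\le K$ holds for every reward sequence. On each $f_Z$, the modified learner is still successful with probability at least $9/10$.

**Marks.** Independently for each label $(i,j)$, mark one uniformly random copy $Y_{ij}$. This can be done without knowing $z$. Put $Z_i=Y_{iz_i}$.

Let $\mathbb P$ be the joint law of the marks and the transcript when rewards have mean $f_Z$. Write the hint as $\sum_i hw(S)\mathbf 1\{Z_i\in S\}$. For $J\subseteq[k]$, let $\mathbb P_J$ be the law obtained by deleting the terms with $i\in J$. Under $\mathbb P_J$, the marks in the blocks of $J$ are independent of the transcript. We write $\mathbb E$ and $\mathbb E_J$ for the corresponding expectations.

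The procedure runs the two simulators below, decodes every set played, and returns the best assignment found.

**The first simulator** generates $\mathbb P_{[k]}$, which does not depend on $z$. For a fixed $S$ with $|S|\le k$, the variable $|S\cap Z|$ is a sum of independent indicators with total mean at most $k/D\le1$. Its second moment is therefore at most $2k/D$. By Lemma C.1,

$$\mathrm{KL}(\mathbb P_{[k]}\,\|\,\mathbb P)=\frac{h^2}2\,\mathbb E_{[k]}\sum_tw_t^2|S_t\cap Z|^2\le\frac{h^2Kk}{D}=\delta^4k .$$

If $\delta^4\le1/(2k)$, Pinsker's inequality bounds the total variation distance by $1/2$. The simulator then succeeds with probability at least $2/5$.

**The second simulator** keeps track of loads. The *load* of item $a$ at round $t$ is $\sum_{s\le t}w_s\mathbf 1\{a\in S_s\}$. Let $\ell_i(t)$ be the total load of the items in block $i$.

Block $i$ is *closed* at round $t$ if $\ell_i(t)\le W$ and each of its marked items has load at most $M$. Otherwise it is *open*. An open block stays open. The status at round $t$ is determined by the marks and $S_1,\dots,S_t$, so it is known before the reward of that round is drawn.

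The simulator draws $z'$ uniformly from $[q]^k$ and answers $S_t$ with

$$\frac{|S_t|}{2k}-\lambda\pi(S_t)+hw_t\sum_{i\text{ open at round }t}\mathbf 1\{Y_{iz_i'}\in S_t\}+\xi_t .$$

Let $\mathbb Q_{z'}$ be the resulting law of the marks and the transcript, given $z'$. We first compare $\mathbb Q_z$ with $\mathbb P$, and then account for guessing $z$. Put

$$I_{ti}=\mathbf 1\{Z_i\in S_t\text{ and block }i\text{ is closed at round }t\}.$$

By the definition of a closed block, $\sum_tw_tI_{ti}\le M$.

**Lemma A.6.** *Let $1\le|J|\le2$. Let $\sigma$ be the first round at which a block of $J$ is open, or $T+1$ if there is none. Let $X\ge0$ be determined by the marks and the plays up to and including round $\min\{\sigma,T\}$. Then $\mathbb E X\le2(\mathbb E_JX^2)^{1/2}$.*

*Proof.* Let $\mathbb P'$ be the law in which the hint terms of $J$ are present before round $\sigma$ and deleted from then on. With the same marks, noise and internal randomness, $\mathbb P'$ and $\mathbb P$ produce the same plays through round $\sigma$. So $X$ has the same mean under both.

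The reward means under $\mathbb P'$ and $\mathbb P_J$ differ by $\nu_t=hw_t\mathbf 1\{t<\sigma\}\sum_{i\in J}I_{ti}$. Since $w_t\le1$,

$$\sum_t\nu_t^2\le2h^2\sum_{i\in J}\sum_tw_tI_{ti}\le4h^2M=4\delta\le1 .$$

Now apply Lemma C.1(ii). $\square$

**Lemma A.7.** *Under $\mathbb P$, the expected number of blocks open at round $T$ is at most $3\delta k$.*

*Proof.* We have $\sum_i\ell_i(T)=\sum_tw_t|S_t|\le kK$. Hence at most $kK/W=\delta k$ blocks have $\ell_i(T)>W$. Every other open block $i$ satisfies the event $E_i$ that it first becomes open at a round $t$ with $\ell_i(t)\le W$.

Consider the last $t\in\{0,\dots,T\}$ with $\ell_i(t)\le W$. At that round, at most $W/M$ items of the block have load above $M$. This set of items depends only on the transcript, and $E_i$ requires one of them to be marked. Under $\mathbb P_{\{i\}}$, each is marked with conditional probability at most $1/D$. Thus

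$$\mathbb P_{\{i\}}(E_i)\le \frac{W}{MD}=\delta^2 .$$

Lemma A.6 gives $\mathbb P(E_i)\le2\delta$. Summing over $i$ completes the proof. $\square$

**Lemma A.8.** $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q_z)\le\frac32\delta k$.

*Proof.* For $i\ne j$, put $X_{ij}=\sum_tw_tI_{ti}I_{tj}$, so that $X_{ij}\le M$. The means under the two laws differ by $hw_t\sum_iI_{ti}$. By Lemma C.1 and $w_t^2\le w_t$,

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q_z)\le\frac{h^2}2\Big(kM+\sum_{i\ne j}\mathbb EX_{ij}\Big).\tag{7}$$

Let $s_{ti}$ be the number of items of $S_t$ in block $i$. Under $\mathbb P_J$ with $J=\{i,j\}$, the items $Z_i$ and $Z_j$ are independent of each other and of the transcript. Therefore

$$\mathbb E_JX_{ij}\le\mathbb E_J\sum_tw_t\mathbf 1\{\ell_i(t)\le W\}\mathbf 1\{Z_i,Z_j\in S_t\}\le\mathbb E_J\sum_tw_t\mathbf 1\{\ell_i(t)\le W\}\frac{s_{ti}s_{tj}}{D^2}\le\frac{Wk}{D^2}.$$

The last step uses $s_{tj}\le k$ and $\ell_i(t)=\sum_{t'\le t}w_{t'}s_{t'i}$.

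The variable $X_{ij}$ involves only rounds in which both blocks are closed, so Lemma A.6 applies to it. Using $X_{ij}^2\le MX_{ij}$, $W\le DM$ and $D\ge k^3$, we obtain

$$\mathbb EX_{ij}\le2\sqrt{\frac{MWk}{D^2}}\le2M\sqrt{\frac kD}\le\frac{2M}k .$$

The right side of (7) is thus at most $\frac32h^2kM=\frac32\delta k$. $\square$

Let $E$ be the event that the run is successful and at most $30\delta k$ blocks are open at round $T$. Lemma A.7 and Markov's inequality give $\mathbb P(E)\ge4/5$. By Lemmas A.8 and C.1(i),

$$\mathbb Q_z(E)\ge\exp\Big(-\tfrac54\big(\tfrac32\delta k+\log2\big)\Big)\ge e^{-1-2\delta k}.$$

Fix marks and a transcript in $E$. They determine the set of blocks that are ever open. If $z'$ agrees with $z$ on that set, this outcome has the same density under $\mathbb Q_{z'}$ and $\mathbb Q_z$. A uniform $z'$ does so with probability at least $q^{-30\delta k}$. Integrating over $E$, the second simulator succeeds with probability at least

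$$q^{-k}\sum_{z'}\mathbb Q_{z'}(E)\ge3^{-30\delta m}\,e^{-1-2\delta k}\ge e^{-1-35\delta m}.$$

This proves Proposition A.1. $\square$

### A.3 Proof of Theorem 2.1

Take $g=1$, so that $k=m$ and $q=3$. In each part, suppose the claimed bound fails for all sufficiently large $k$. We repeat the procedure of Proposition A.1 and accept if it finds an assignment violating fewer than $\gamma m$ clauses. A negative instance of $\mathrm{Gap}_\gamma$ is never accepted. Each repetition takes time polynomial in $m$.

1. Take $\gamma$ from (H1) and $\delta=1/\lceil(2k)^{1/4}\rceil$. For large $k$ we have $\delta\le1/4$ and $\frac1{32k}\le\delta^4\le\frac1{2k}$. Condition (4) holds if $c$ is a small enough absolute constant. A constant number of repetitions then gives $\mathrm{NP}=\mathrm{RP}$.
2. Take $\gamma,C_1$ from (H2) and $\delta=\lceil\log k\rceil^{-C_1}$. With $C=2C_1$, condition (4) holds for large $k$. Using $O(e^{35\delta m})$ repetitions solves $\mathrm{Gap}_\gamma$ in time $2^{O(m/\log^{C_1}m)}$, contradicting (H2).
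3. Take $\gamma,s$ from (H3) and a constant $\delta\le1/4$ with $e^{35\delta}\le2^{s/2}$. Condition (4) holds if $c$ is small enough in terms of $\gamma$ and $s$. Repetition solves $\mathrm{Gap}_\gamma$ in time $2^{sm/2}\mathrm{poly}(m)$, contradicting (H3). $\square$

### A.4 Proof of Theorem 2.2

Put $a=\max\{2,\lceil1/\zeta\rceil\}$. Fix $k$ and $b$ with $5\le b\le ck$, and suppose the bound fails for all large $n$. Given a formula, add fewer than $k$ satisfiable clauses on fresh variables so that it has $m=kg$ clauses. Choose

$$n=3^{ag},\qquad T=n^b,\qquad\gamma=1/m,\qquad\delta=1/(4k).$$

For large $g$, the size conditions of Proposition A.1 hold. The right side of (4) is $\Omega_k\big(g^{-2}n^{1/3-1/(3a)}T^{2/3}\big)$, which eventually exceeds $n^{1/3-\zeta}T^{2/3}$. Also $\delta^4\le1/(2k)$. So the procedure finds a satisfying assignment with constant probability whenever one exists.

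Its running time is at most $(nT)^{C'}\le3^{2C'acm}$, where $C'$ depends only on $\mathsf{Alg}$. If $c$ is small enough in terms of $C'$, $a$ and $s$, this contradicts (H2). $\square$

### A.5 Proof of Proposition 2.3

Use Section A.1 with $g=1$, $h=1/(6nk)$ and $\gamma$ from (H1). That section needs only $D\ge1$. On sets of size $k$, $f_Z(S)=\frac12-\lambda\pi(S)$, so the rewards can be simulated without knowing $Z$. Suppose the regret is at most $T\Delta/20=\gamma^2T/(2400B^2n)$ for all large $k$. Then Lemmas A.2 and A.5 solve $\mathrm{Gap}_\gamma$ in randomized polynomial time with one-sided error, so $\mathrm{NP}=\mathrm{RP}$. $\square$

## B Proof of Theorem 3.1

Here $\Delta,\eta,\varepsilon$ and $\tau$ are as in Algorithm 1. The algorithm only samples subsets, averages rewards and compares numbers, so it is efficient.

Call an estimate *accurate* if it is within its stated tolerance. Call a test accurate if it satisfies the conclusion of Lemma C.2. For $C$ large enough, each is inaccurate with conditional probability at most $1/(n^2T)$. There are at most $2n+4k^3+k+2\le5n$ of them, so some completed estimate or test is inaccurate with probability at most $1/T$.

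A round contributes at most $G(f)\le1$ to the regret. The rounds after a first inaccuracy therefore contribute at most $1$ in expectation. In what follows, all estimates and tests completed so far are assumed accurate.

**Many items have gain near $\tau$.** For $|S|\le k$, sum the inequality $\sum_b\beta_{ab}\le\theta_a$ over $a\in S$. This gives

$$\sum_{a\in S}\sum_{b\notin S}\beta_{ab}\le f(S)\le1 .\tag{8}$$

So at most $k^2$ items $b\notin S$ have $f(b\mid S)<\theta_b-\eta$. Step 1 ensures that $\theta_b\ge\tau-\eta$ on $H$ and $\theta_b\le\tau+\eta$ outside $H$. Consequently, for every $S$ with $|S|\le k$,

$$\text{at least }3k^2-k\text{ items }b\notin S\text{ satisfy }f(b\mid S)\ge\tau-2\eta .\tag{9}$$

**Steps 2 and 3.** An item added in Step 2 has gain at least $\tau+\eta$, which is at least the gain of every item outside $H$. Its greedy error is therefore at most $2\Delta/k$. If $r=0$, the chain is complete with total error at most $2\Delta$.

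Suppose now that $r\ge1$. The stopping rule and the definition of $A$ give

$$f(a\mid U)\le\tau+3\eta\quad(a\notin U),\qquad f(a\mid U)\ge\tau-4\eta\quad(a\in A).\tag{10}$$

Applying (9) to $U$ shows that $|A|\ge3k^2-k\ge5k$. An item outside $U\cup A$ has gain below $\tau-2\eta$ at $U$, and hence at every superset of $U$. By (9), the largest gain at each set considered in Step 5 is attained in $A$.

**Steps 4 and 5.** Let $\phi(a)=f\big(a\mid(U\cup A)\setminus\{a\}\big)$. If $r\ge2$, then $p_1-p_2\ge\frac{r}{2(|A|-2)}$. By Lemma C.2, the terms $f(a\mid U)$ cancel in the definition of $\hat\phi$. So there is a number $c_0$ such that

$$|\hat\phi(a)-\phi(a)-c_0|\le\frac{2\varepsilon}{p_1-p_2}\le\frac{4\varepsilon(|A|-2)}r\qquad\text{for all }a\in A .$$

At a set $S$ in Step 5 with $j=|S\setminus U|$, the test returns

$$p=\frac{r-1-j}{|A|-2-j}\le\frac{r-1}{|A|-2}\le\frac15 .$$

It follows that $v(a)-p\hat\phi(a)$ is within $5\varepsilon$ of $(1-p)f(a\mid S)$ plus a number independent of $a$. The same holds when $r=1$, because then $p=0$. The chosen item has greedy error at most $10\varepsilon/(1-p)\le13\Delta/r$.

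The errors of the whole chain sum to at most $15\Delta$. By (2), each round of Step 6 has regret at most $15\Delta$.

**Filled sets are cheap.** Consider the test in Step 5 at a set $S$, and let $\rho=k-|S|$. Extend the current chain arbitrarily to length $k$. By (2), (10) and submodularity,

$$G(f)\le f(S)+15\Delta+\rho(\tau+3\eta).$$

Reveal the random set $V$ one item at a time. Given the current set $S'\supseteq S$, the next item $b$ is uniform on $A\setminus S'$. This set has at least $3k^2-2k\ge k^2$ items. By (8) and (10),

$$\mathbb E\big[f(b\mid S')\,\big|\,S'\big]\ge\tau-4\eta-\frac1{|A\setminus S'|}\ge\tau-5\eta .$$

Hence $\mathbb Ef(S\cup V)\ge f(S)+\rho(\tau-5\eta)$. Each round of this test has conditional expected regret at most $15\Delta+8\rho\eta$.

**Summing the costs.** Charge $15\Delta$ to every round. Charge a further $1$ to each round of Steps 1–4, and a further $8\rho\eta$ to each round of Step 5. We use $\varepsilon^{-2}\le k^4+r^2/\Delta^2$, $r\le k$ and $n\ge k^4$. The further charges are:

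- Steps 1 and 3: $O(nL/\eta^2)=O(nk^4L)$.
- Step 2: $O\big(k^3L\,(k^4+k^2/\Delta^2)\big)=O(nk^3L+nkL/\Delta^2)$.
- Step 4: $O\big(nL/(r\varepsilon^2)\big)=O(nk^4L+nkL/\Delta^2)$.
- Step 5: $\sum_{\rho=1}^r8\rho\eta\cdot O\big(nL/(\rho\varepsilon^2)\big)=O\big(nL/(k\varepsilon^2)\big)=O(nk^3L+nkL/\Delta^2)$.

All charges are nonnegative, so these bounds remain valid if the horizon ends before Step 6. In total,

$$\mathbb E[R_{\rm gr}]\le1+15T\Delta+O\Big(\frac{nkL}{\Delta^2}+nk^4L\Big).$$

Substituting $\Delta=(nkL/T)^{1/3}$ proves the theorem. $\square$

## C Auxiliary Lemmas

The first lemma collects standard change-of-measure facts.

**Lemma C.1.** *Let $\mathbb P_1$ and $\mathbb P_0$ describe two runs of the same learner, with standard Gaussian noise and the same law for the marks. Suppose the reward means in round $t$ differ by a bounded quantity $\nu_t$ determined by the marks, the earlier rounds and $S_t$.*

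*(i) We have $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\frac12\mathbb E_1\sum_t\nu_t^2$. Every event $E$ with $\mathbb P_1(E)>0$ satisfies*

$$\mathbb P_0(E)\ge\exp\Big(-\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{\mathbb P_1(E)}\Big).$$

*(ii) If $\sum_t\nu_t^2\le1$ always, then $\mathbb E_1X\le2(\mathbb E_0X^2)^{1/2}$ for every $X\ge0$.*

*Proof.* The likelihood ratio is $\Gamma=\exp\big(\sum_t(\nu_t\xi_t-\nu_t^2/2)\big)$, where $\xi_t$ is the reward minus its mean under $\mathbb P_0$. Taking $\mathbb E_1\log\Gamma$ gives the identity. Data processing gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\mathbb P_1(E)\log\frac1{\mathbb P_0(E)}-\log2$, which proves (i).

For (ii), write

$$\Gamma^2=\exp\Big(\sum_t(2\nu_t\xi_t-2\nu_t^2)\Big)\exp\Big(\sum_t\nu_t^2\Big).$$

The first factor has mean one under $\mathbb P_0$, so $\mathbb E_0\Gamma^2\le e<4$. Apply the Cauchy–Schwarz inequality to $\mathbb E_1X=\mathbb E_0[\Gamma X]$. $\square$

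**Lemma C.2.** *Let $|A|\ge5k$, $U\subseteq S\subseteq U\cup A$ and $1\le\rho\le k-|S|$. Put $\phi(a)=f\big(a\mid(U\cup A)\setminus\{a\}\big)$. There is a number $c_1$ such that, with probability at least $1-1/(n^2T)$, the output $(p,v)$ of $\mathrm{Test}(S,\rho)$ satisfies*

$$\big|v(a)-c_1-(1-p)f(a\mid S)-p\,\phi(a)\big|\le\varepsilon\qquad\text{for all }a\in A\setminus S .$$

*Proof.* Let $P=A\setminus S$ and $N=|P|\ge4k$. For $a\in P$, put

$$u_a=f(a\mid S),\qquad e_a=\sum_{b\in P\setminus\{a\}}\beta_{ab}=u_a-\phi(a).$$

For $V\subseteq P$ we have $f(S\cup V)=f(S)+\sum_{b\in V}u_b-\sum_{\{b,b'\}\subseteq V}\beta_{bb'}$.

Condition on $a\in V$. Another given item lies in $V$ with probability $x=\frac{\rho-1}{N-1}$. Two other given items both lie in $V$ with probability $y=\frac{(\rho-1)(\rho-2)}{(N-1)(N-2)}$. Therefore

$$\mathbb E[f(S\cup V)\mid a\in V]=\Big(f(S)+x\sum_{b\in P}u_b-y\sum_{\{b,b'\}\subseteq P}\beta_{bb'}\Big)+(1-x)u_a-(x-y)e_a .$$

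The bracket does not depend on $a$. Moreover $1-x=\frac{N-\rho}{N-1}$ and $\frac{x-y}{1-x}=\frac{\rho-1}{N-2}=p$. Dividing by $1-x$ gives, for some $c_1$ independent of $a$,

$$\frac{N-1}{N-\rho}\,\mathbb E[f(S\cup V)\mid a\in V]=c_1+(1-p)u_a+p\,\phi(a).$$

The expected number of plays containing $a$ is at least $CL/\varepsilon^2$. By a Chernoff bound, their number is at least half of this except with probability $e^{-CL/8}$. Given which plays contain $a$, their rewards are independent and $O(1)$-sub-Gaussian, with the conditional mean computed above. Finally, $\frac{N-1}{N-\rho}\le\frac43$. A sub-Gaussian tail bound and a union bound over $a$ complete the proof when $C$ is large enough. $\square$
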